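# A SQUARE-ROOT LAW FOR THE RESPONSE TIME VARIABILITY PROBLEM (RTVP)

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The response time variability of a cyclic sequence of $U$ units of $V$ variants is the sum of the squared deviations from their mean of the gaps between consecutive units of each variant. It is shown that a sequence of value $O(U\sqrt V)$ always exists and can be found in time polynomial in $U$, and that this order is best possible for all large $V$ and all $U\ge V^2$. For each fixed $0<\varepsilon<1/2$, it is NP-hard, even with unary demands, to distinguish an optimum of at most $U^\varepsilon$ from one of at least $UV^{1/2-\varepsilon}$.

## 1. Introduction

A mixed-model line has to produce $u_i\ge1$ units of each of $V$ variants, one unit per instant, with $\sum_i u_i=U$. Each variant should appear as regularly as possible.

Miltenburg (1989) measured regularity by comparing actual and ideal outputs. Objectives of this kind were optimized by Kubiak and Sethi (1991) and Steiner and Yeomans (1993), and objectives based on due dates by Inman and Bulfin (1991). Bautista, Companys and Corominas (1994) reduced broad families of both kinds to assignment problems. They also proposed a third criterion, the variance of the time between units of the same variant, which they singled out as the hardest and left aside.

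Its cyclic form is now called the response time variability problem (RTVP). Corominas, Kubiak and Moreno (2007) solved it for two variants (see also Ghezzi and Baldacci (2018)) and proved it NP-hard for demands written in binary. Later work has concentrated on metaheuristics, as in García-Villoria and Pastor (2010), and on exact methods, which reach about 55 units in García-Villoria et al. (2013).

Guarantees are known for other measures of the gaps. Kempe, Schulman and Tamuz (2018) and Frisch, Hann-Caruthers and Vahidi Ferdowsi (2019) bound the ratio of the longest gap to the shortest. The preprint arXiv:2612.50834, on pinwheel scheduling, bounds the longest gaps when additional units are allowed. It sorts slowly drifting periodic dates whose harmonics cancel between close frequencies, and our construction shares that principle.

To our knowledge, however, three basic matters have remained open for the RTVP: how large its optimum can be, what an efficient algorithm can guarantee, and whether it is hard when time polynomial in $U$ is allowed, as it is for the assignment procedures.

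This paper answers these questions. Section 2 states the results and relates the objective to due dates. Section 3 constructs sequences of value $O(U\sqrt V)$. Section 4 gives the examples which prove the matching lower bound (for large $V$ and $U\ge V^2$) and the hardness result, and Section 5 concludes. Three auxiliary results are proved in the appendices.

## 2. The RTV problem: evaluation of sequences

Let $t_{ik}$ be the position of unit $k$ of variant $i$. The sequence is repeated cyclically, so $t_{i,k+u_i}=t_{ik}+U$ for $k\in\mathbb Z$. With $r_i=u_i/U$, the mean gap of variant $i$ is $T_i=1/r_i$, and

$$RTV=\sum_{i=1}^V\sum_{k=1}^{u_i}(t_{i,k+1}-t_{ik}-T_i)^2 .$$

Its minimum is denoted by $RTV^*$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and we assume $U\ge2$.

**Theorem 1.** *For any demands there is a sequence with $RTV\lesssim U\sqrt V$. A deterministic algorithm finds one in time polynomial in $U$.*

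**Theorem 2.** *For every sufficiently large $V$ and every $U\ge V^2$ there are demands with $RTV^*\gtrsim U\sqrt V$.*

**Theorem 3.** *Fix $0<\varepsilon<1/2$. With demands written in unary, it is NP-hard to distinguish $RTV^*\le U^\varepsilon$ from $RTV^*\ge UV^{1/2-\varepsilon}$. Unless P = NP, no algorithm polynomial in $U$ guarantees*

$$RTV\le U^{1-\varepsilon}RTV^*+UV^{1/2-\varepsilon}.$$

We shall obtain sequences from real due dates. *Dates* for a set of variants are numbers $d_{ik}$, nondecreasing in $k\in\mathbb Z$, with $d_{i,k+u_i}=d_{ik}+U$. Summing over the variants of the set, we define

$$e_{ik}=d_{i,k+1}-d_{ik}-T_i,\qquad E=\sum_i\sum_{k=1}^{u_i}e_{ik}^2,$$

$$\rho=\sum_i r_i,\qquad N(x)=\sum_i\max\{k:d_{ik}\le x\}.$$

The function $N(x)-\rho x$ has period $U$. For such functions, $\|g\|^2=\int_0^U|g|^2$.

**Lemma 1.** *Given dates for all the variants, the earliest due date (EDD) sequence satisfies $RTV\le 2E+8\|N(x)-x\|^2$.*

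*Proof.* Sort the dates, breaking ties by $i$ and then by $k$. Number them $d_{(h)}$ so that $N=h$ on $[d_{(h)},d_{(h+1)})$, and put $y_h=h-\frac12-d_{(h)}$. Integrating and using periodicity,

$$\|N(x)-x\|^2=\sum_{h=1}^U\frac{(y_h+\frac12)^3-(y_h-\frac12)^3}{3}=\sum_{h=1}^U y_h^2+\frac U{12}.$$

(This is the relationship between $z_I^2$ and $\zeta_S^1$ of Bautista, Companys and Corominas, applied to all the dates together.) If consecutive units of a variant receive positions $h$ and $h'$, their gap has error $e_{ik}+y_{h'}-y_h$. Squaring and summing gives the result. ∎

We call dates *admissible* if $|e_{ik}|\le T_i/2$ for all $i,k$. To separate the rapid and slow parts of $N$, let

$$s_T(x)=\begin{cases}\frac12-x/T&0\le x\le T/2\\-\frac12-x/T&-T/2\le x<0\\0&\text{otherwise,}\end{cases}$$

$$Z(x)=\sum_i\sum_{k\in\mathbb Z}s_{T_i}(x-d_{ik}),\qquad F=N-Z.$$

The function $F$ is continuous and piecewise linear, with derivative

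$$f(x)=\sum_i r_i\,\#\{k:|x-d_{ik}|<T_i/2\}.$$

For admissible dates, $0\le f\le2\rho$ and $|Z|\le V$.

**Lemma 2.** *Take admissible dates for $n$ variants with $T_i\ge P$. If a period is partitioned into intervals $I$ of length at most $6P$, then*

$$\sum_I\Big(\int_I|f-\rho|\Big)^2\lesssim \frac{nE}{P^2}.$$

*Proof.* The contribution of variant $i$ to $f-\rho$ is $\pm r_i$ on the intervals $I_{ik}$ with endpoints $d_{ik}+T_i/2$ and $d_{i,k+1}-T_i/2$, and zero elsewhere. Each $I_{ik}$ has length $|e_{ik}|$ and lies in its own gap. Thus each $I$ meets $O(n)$ of them, and its term is $\lesssim nP^{-2}\sum_{i,k}|I\cap I_{ik}|^2$. Now sum over $I$. ∎

Finally, we fix the Fourier notation. Put $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\hat g(\xi)=\int_0^Ug(x)\chi(-\xi x)\,dx$. All sums over $\xi$ are restricted to $U^{-1}\mathbb Z$, so $\|g\|^2=U^{-1}\sum_\xi|\hat g(\xi)|^2$. The transform of $s_T$ on the real line satisfies $\hat s_T(0)=0$ and

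$$|2\pi\xi\,\hat s_T(\xi)|=\Big|1-\frac{\sin\pi\xi T}{\pi\xi T}\Big|\lesssim\min(1,\xi^2T^2).\tag{1}$$

We use the dual form of the large sieve (Montgomery and Vaughan (1973)). If the points $t$ are at least $\sigma\le U$ apart modulo $U$ and $I$ is an interval, then

$$\sum_{\xi\in I}\Big|\sum_t c_t\chi(-\xi t)\Big|^2\lesssim U\Big(|I|+\frac1\sigma\Big)\sum_t|c_t|^2.\tag{2}$$

## 3. The RTV problem: determination of regular sequences

The main step is to make $E$ and $Z$ small together.

**Proposition 1.** *Consider a nonempty set of variants with $T_i\ge P\ge1$, and suppose that either*

*(a) $w(\xi)=\min(1,P^2\xi^2)$, or*

*(b) $w(\xi)=1$ and every $T_i\le2P$.*

*In time polynomial in $U$ one can find admissible dates with*

$$E+\frac1U\sum_\xi w(\xi)|\hat Z(\xi)|^2\lesssim U\sqrt P.$$

We shall smooth $Z$ until it is negligible and then gradually remove the smoothing. Whenever this makes the objective grow too quickly, a direction of negative curvature allows us to improve the dates. The use of Hessian directions along a continuous schedule is reminiscent of Subag (2021), and the underlying count of degrees of freedom is in the tradition of Beck and Fiala (1981).

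*Proof.* For $v>0$, define

$$\Phi_v(d)=E+\frac1U\sum_\xi w(\xi)\exp(-4\pi^2v\xi^2)|\hat Z(\xi)|^2 .$$

For each unit $\alpha=(i,k)$, $1\le k\le u_i$, let $g_\alpha$ be the real periodic function with

$$\hat g_\alpha(\xi)=\sqrt{w(\xi)}\exp(-2\pi^2v\xi^2)\,\hat s_{T_i}(\xi)\chi(-\xi d_\alpha).$$

With $g=\sum_\alpha g_\alpha$ we have $\Phi_v=E+\|g\|^2$. Half the Hessian of $\Phi_v$ with respect to the dates is $\Delta+K-Y$, where $Y$ is diagonal and

$$z^T\Delta z=\sum_{i,k}(z_{i,k+1}-z_{ik})^2,\qquad K_{\alpha\alpha'}=\langle g_\alpha',g_{\alpha'}'\rangle,\qquad Y_{\alpha\alpha}=-\langle g_\alpha'',g\rangle .$$

Here $k$ is taken modulo $u_i$, so each variant is a cycle. Integration by parts gives the identity on which the proof rests:

$$\operatorname{tr}Y=\|g'\|^2=-\frac{\partial\Phi_v}{\partial v}.\tag{3}$$

Let us first examine $K$. Put $a=\sqrt v$. For each integer $j\ge0$, write $K=K_j'+K_j''$, where $K_j'$ collects the frequencies $|\xi|\le j/a$. Both parts are positive semidefinite. Since $\xi=0$ contributes nothing, $\operatorname{rank}K_j'\le2jU/a$.

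Suppose that the dates are admissible and that $z$ is supported on variant $i$. For $|\xi|>j/a$ we have $\exp(-4\pi^2a^2\xi^2)\le4^{-j}\exp(-a^2\xi^2)$. By (1) and (2), the frequencies $\Omega\le|\xi|<2\Omega$ contribute to $z^TK_j''z$ at most a constant times

$$4^{-j}\exp(-a^2\Omega^2)\,w(\Omega)\min(1,\Omega^4T_i^4)(\Omega+1/T_i)|z|^2 .$$

In both cases (a) and (b), this is

$$\lesssim4^{-j}\exp(-a^2\Omega^2)\,\Omega\min(1,P^2\Omega^2)|z|^2.$$

Summing over all integer powers of two $\Omega$, we obtain, for an absolute constant $C$,

$$z^TK_j''z\le4^{-j}\kappa|z|^2,\qquad \kappa=C\min(a^{-1},P^2a^{-3}).\tag{4}$$

Call a gap *tight* if $|e_{ik}|>T_i/4$. There are at most $16E/P^2$ tight gaps. Let $\mathcal Z$ be the space of vectors which take equal values at the two ends of each tight gap. With $\theta=U^{-4}$, call the dates *stable* if

$$z^T(\Delta+K-Y)z\ge-\theta|z|^2\quad\text{for all }z\in\mathcal Z .$$

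Restricting to $\mathcal Z$ amounts to contracting the tight edges of the cycles. If a contracted vertex $\alpha$ contains $\mu_\alpha$ units, then $|z|^2=\sum\mu_\alpha z_\alpha^2$ and $\sum(\mu_\alpha-1)\le16E/P^2$. The form $Y-\theta I$ remains diagonal and keeps its trace. For stable dates and $\kappa\le1$, **Appendix 1**, with $R=2U/a$, therefore gives

$$\operatorname{tr}Y\lesssim \frac Ua\sqrt\kappa+\frac{\kappa E}{P^2}+\theta U.\tag{5}$$

If $\kappa>1$, then $a\lesssim1$ and $\kappa\lesssim\sqrt\kappa/a$. Testing stability on each contracted vertex gives $\operatorname{tr}Y\le(2+\kappa+\theta)U$, so (5) holds in this case too.

By (3) and (5), stable admissible dates satisfy

$$-\frac{\partial\Phi_v}{\partial v}\le\beta(v)+\gamma(v)\Phi_v,\tag{6}$$

where $\beta=C'(U\sqrt\kappa/a+\theta U)$ and $\gamma=C'\kappa/P^2$. Both functions are nonincreasing. Since $dv=2a\,da$,

$$\int_0^{U^4}\beta\,dv\lesssim U\sqrt P,\qquad\int_0^\infty\gamma\,dv\lesssim\frac1P.\tag{7}$$

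The procedure is as follows, with $\lambda=U^{-c}$ for a sufficiently large absolute integer $c$.

**Step 0.** Set $d_{ik}=kT_i$ and $v=U^4$.

**Step 1.** While the dates are not stable, take a unit vector $z\in\mathcal Z$ which violates stability, and replace $d$ by whichever of $d\pm\lambda z$ has the smaller $\Phi_v$.

**Step 2.** If $v=U^{-2}$, stop. Otherwise decrease $v$ by $\lambda$ and return to Step 1.

Step 1 preserves admissibility, because tight gaps do not change and the others change by at most $2\lambda\le T_i/4$. For admissible dates and $U^{-2}\le v\le U^4$, the function $\Phi$ and its derivatives up to order three in $(d,v)$ are bounded by a fixed power of $U$. Averaging the two Taylor expansions then shows that each move in Step 1 lowers $\Phi$ by at least $\lambda^2\theta/2$.

By (6), each execution of Step 2 raises $\Phi$ by at most $\lambda(\beta+\gamma\Phi)$ plus a second-order remainder. For large $c$ these remainders total at most 1. Initially $\Phi\le U^3\exp(-4\pi^2U^2)\le1$. By the monotonicity of $\beta$ and $\gamma$ and by (7), at every stage

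$$\Phi\le\Big(2+\int\beta\Big)\exp\Big(\int\gamma\Big)\lesssim U\sqrt P.$$

Since $\Phi\ge0$, the number of moves is polynomial. Each move requires an eigenvector computation. Inverse polynomial precision suffices, since the series may be truncated at $|\xi|=U^2$ and a factor of two in the threshold $\theta$ is harmless.

At the end $v=U^{-2}$. Since $|\hat Z(\xi)|\lesssim U/|\xi|$, removing the remaining smoothing adds at most a constant times $U\sum_{\xi\ne0}\min(U^{-2},\xi^{-2})\lesssim U$. ∎

*Proof of Theorem 1.* Let $P_*$ be the least power of two with $P_*\ge8V$. Call a variant *fast* if $T_i<P_*$ and *slow* otherwise. The subscripts $\mathrm f$ and $\mathrm s$ refer to these two sets.

Let us first consider the fast variants. Divide them into classes $P\le T_i<2P$, for $P=1,2,4,\dots,P_*/2$. Apply Proposition 1(b) to a class with $n\ge1$ variants, and replace each of its dates $d$ by $H(d)$, where $H=F/\rho$. We have $0\le H'\le2$ and $H(x+U)=H(x)+U$, so these are again dates, with gaps at most $3T_i$.

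The error of a gap $I$ changes by $\rho^{-1}\int_I(f-\rho)$. Apply Lemma 2 to the gaps of each of the $n$ variants. Since $\rho\ge n/(2P)$, the squared changes total $\lesssim n^2E/(\rho P)^2\le4E$.

If $\tilde N$ counts the new dates and $H(x)$ is not one of them, then

$$\tilde N(H(x))-\rho H(x)=N(x)-F(x)=Z(x).$$

Hence $\|\tilde N(y)-\rho y\|^2=\int_0^UZ^2H'\lesssim U\sqrt P$. We now add the classes, using the triangle inequality and summing geometric series. The resulting dates for the fast variants satisfy

$$E_{\mathrm f}+\|D\|^2\lesssim U\sqrt V,\qquad D(x)=N_{\mathrm f}(x)-\rho_{\mathrm f}x.$$

If there are no slow variants, Lemma 1 completes the proof. Otherwise apply Proposition 1(a) to all of them, with $P=P_*$. From now on $Z,F,f$ refer to their dates. Put $\bar Z(x)=P^{-1}\int_x^{x+P}Z$. The Fourier multipliers which take $Z$ to $Z-\bar Z$ and to $P\bar Z'$ are $O(\min(1,P|\xi|))$, so

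$$E_{\mathrm s}+\|Z-\bar Z\|^2+P^2\|\bar Z'\|^2\lesssim U\sqrt V.$$

We let the fast variants absorb the slow fluctuations. Define

$$\Gamma(x)=\frac{x-F(x)-\bar Z(x)}{\rho_{\mathrm f}} .$$

We have $\rho_{\mathrm s}\le1/8$, $0\le f\le1/4$ and $|\bar Z'|\le2V/P\le1/4$. Thus $1/2\le\Gamma'\le2$, and also $\Gamma(x+U)=\Gamma(x)+U$.

Replace every fast date $d$ by $\Gamma^{-1}(d)$. A new gap $I$ has length at most $6P$, and its error differs from the previous one by $\rho_{\mathrm f}^{-1}\int_I(f-\rho_{\mathrm s}+\bar Z')$. By Lemma 2 and the Cauchy–Schwarz inequality, the squared changes over all fast variants total

$$\lesssim V\Big(\frac{VE_{\mathrm s}}{P^2}+P\|\bar Z'\|^2\Big)\lesssim U\sqrt V.$$

The counting function of all the dates is now

$$N_{\mathrm f}(\Gamma(x))+F(x)+Z(x)=x+D(\Gamma(x))+Z(x)-\bar Z(x),$$

and $\|D\circ\Gamma\|^2\le2\|D\|^2$. Lemma 1 gives $RTV\lesssim U\sqrt V$.

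The final dates need only be computed to within 1, keeping their order within each variant. This changes the Euclidean norms of $(e_{ik})$ and $(y_h)$ in Lemma 1 by $O(\sqrt U)$. The whole construction therefore takes polynomial time. ∎

## 4. Examples

The choice of due dates matters. Take $m$ variants with demand 2 (type A) and $m$ with demand 3 (type B). Webster's dates $(k-0.5)/r_i$, with ties broken in a fixed order, produce five blocks B-A-B-A-B of length $m$. Their value is $7m^3/6=7UV^2/120$. If instead the pattern B-A-B-A-B is repeated $m$ times and the variants of each type are taken in rotation, then $RTV\le U$.

We now construct examples in which no choice helps. Let $a_1,\dots,a_n$ be positive integers, at most $M$ (where $M\ge2$), with $\sum_l1/a_l=1$. In particular, $n\le M$. Call this list *exact* if some residue classes $b_l\pmod{a_l}$ partition $\mathbb Z$.

Choose positive integers $J,Q$ and distinct integers $q_1,\dots,q_J\in[Q,Q+J]$. Put

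$$\Lambda=Q/J,\qquad L=JQ,\qquad L_j=Jq_j.$$

For each $j$, form a group consisting of:

- $n$ *test* variants, with nominal periods $a_1L_j,\dots,a_nL_j$;
- $q_j-1$ *background* variants, with nominal period $L_j$.

The reciprocals of all the nominal periods $T_i^0$ add up to 1. Given $U\ge\max T_i^0$, round each $U/T_i^0$ up or down to obtain demands $u_i$ with sum $U$. For any sequence, define

$$E^0=\sum_{i,k}(t_{i,k+1}-t_{ik}-T_i^0)^2=RTV+\sum_i\frac{(U-u_iT_i^0)^2}{u_i}.$$

Thus

$$0\le E^0-RTV\le\sum_i (T_i^0)^2/u_i.\tag{8}$$

**Proposition 2.** *There is an absolute constant $C_1$ for which the following hold.*

*(a) If the list is exact and $U\ge2\max T_i^0$, then $RTV^*\lesssim V\max_i(T_i^0)^2$.*

*(b) If the list is not exact, $\Lambda\ge C_1M^{16}$ and $U\ge\Lambda L$, then every sequence has $E^0\ge\Lambda^{-C_1}UJ$.*

*Proof.* For (a), give group $j$ the class $j\pmod J$ and divide it into $q_j$ classes modulo $L_j$. The background variants take all but one of these. The test variants partition the remaining one, by exactness.

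Restrict this schedule to positions $1,\dots,U$. Each variant occurs a number of times within 1 of its demand. Transfer one position from each variant with a surplus to one with a deficit. Each variant then has at most three cyclic gaps different from $T_i^0$, all of length at most $3T_i^0$. By (8), this proves (a).

Part (b) is proved in **Appendix 2**. ∎

*Proof of Theorem 2.* The list $(2,3,6)$ is not exact, since classes modulo 2 and 3 always meet. Take $J=\lfloor c\sqrt V\rfloor$ for a small absolute constant $c$.

Every integer is the sum of all but one of some $J+1$ consecutive integers. We can therefore choose $Q$ and the $q_j$ so that $\sum_j(q_j+2)=V$. As $V$ grows, $\Lambda$ tends to $c^{-2}-1/2$, which exceeds $C_16^{16}$ if $c$ is small. All nominal periods are $O(V)$.

For large $V$ and $U\ge V^2$, Proposition 2(b) gives $E^0\gtrsim U\sqrt V$. By (8), $E^0-RTV\lesssim V^4/U\le U$. ∎

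*Proof of Theorem 3.* Deciding whether a list written in unary is exact is NP-hard (**Appendix 3**). Given a list, take

$$\Lambda=\lceil C_1M^{16}\rceil,\quad J=\Lambda^s,\quad Q=\Lambda J,\quad q_j=Q+j,\quad U=J^{\lceil10/\varepsilon\rceil},$$

where $s$ is a large integer depending only on $\varepsilon$. The instance has polynomial size in unary. Also $J\le V\le3\Lambda J^2\le J^3$ and $\max T_i^0\le J^3$.

If the list is exact, Proposition 2(a) gives $RTV^*\le J^{10}\le U^\varepsilon$. If it is not, Proposition 2(b) and (8) give, for large $s$,

$$RTV^*\ge\Lambda^{-C_1}UJ-J^9\ge U(3\Lambda J^2)^{1/2-\varepsilon}\ge UV^{1/2-\varepsilon}.$$

For the last assertion, use this reduction with $\varepsilon/2$. On exact lists, the supposed algorithm would return a value of at most $U^{1-\varepsilon/2}+UV^{1/2-\varepsilon}$. Since $V\ge J$ is large, this is less than $UV^{1/2-\varepsilon/2}$, so the algorithm would decide exactness. ∎

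## 5. Conclusions

For cyclic sequences, a root mean square gap error of order $V^{1/4}$ can always be achieved, however unequal the demands. For large $V$ and $U\ge V^2$, some demands allow nothing better.

Unlike the objectives which reduce to assignment, the variance criterion is strongly NP-hard. Unless P = NP, no algorithm polynomial in $U$ can lower the exponent of $V$ in our guarantee, even on instances whose optimum is at most $U^\varepsilon$. This confirms, for the cyclic convention, the assessment of Bautista, Companys and Corominas (1994).

We have not optimized the constants or the degree of the running time. Nor have we determined the worst-case order for $U<V^2$.

## Appendix 1

**A diagonal matrix bounded by a cycle Laplacian plus a matrix of small effective rank has small trace**

This is a discrete relative of the reverse Lieb–Thirring inequality of Glaser, Grosse and Martin (1978).

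**Lemma 3.** *Consider a finite disjoint union of cycles (lengths 1 and 2 are allowed), with vertex weights $\mu_\alpha\ge1$ and $z^T\Delta z=\sum_\alpha(z_{\alpha+1}-z_\alpha)^2$. Let $0<\kappa\le1$ and $R>0$. Suppose that for each integer $j\ge0$ we have $K=K_j'+K_j''$, with both parts positive semidefinite, $\operatorname{rank}K_j'\le jR$, and*

$$z^TK_j''z\le4^{-j}\kappa\sum_\alpha\mu_\alpha z_\alpha^2$$

*for every $z$ supported on one cycle. If $Y$ is diagonal and $Y\preceq\Delta+K$, then*

$$\operatorname{tr}Y\lesssim R\sqrt\kappa+\kappa\sum_\alpha(\mu_\alpha-1).$$

*Proof.* We first construct test vectors. For $t=1,2,4,\dots$, let $q_t$ be the distribution of the sum of three independent uniform variables on $\{0,\dots,t-1\}$. Its second differences have absolute value at most $b=2/t^3$.

Suppose $q_t(h+1)=q_t(h)-c$ with $c>0$. Taking $l=\lceil c/b\rceil$,

$$0\le q_t(h+l)\le q_t(h)-lc+bl(l-1)/2\le q_t(h)-c^2/(2b).$$

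Therefore $\sqrt{q_t(h)}-\sqrt{q_t(h+1)}\le c/\sqrt{q_t(h)}\le\sqrt{2b}$. Increases are treated symmetrically. There are fewer than $3t$ nonzero differences of $\sqrt{q_t}$, so their squares total at most $12/t^2$.

For a vertex $\alpha$, define a unit vector on its cycle by

$$\psi_{t,\alpha}(\alpha')=\Big(\sum_{h:\,\alpha+h=\alpha'}q_t(h)\Big)^{1/2}.$$

By the triangle inequality in $\ell^2$, wrapping round the cycle does not increase the sum of squared differences. Thus $\psi_{t,\alpha}^T\Delta\psi_{t,\alpha}\le12/t^2$.

Now put

$$y_\alpha=Y_{\alpha\alpha}-2\kappa(\mu_\alpha-1),\qquad y^t_\alpha=\sum_hq_t(h)y_{\alpha+h}.$$

Let $j=j(t)$ be the least nonnegative integer with $4^{-j}\kappa\le t^{-2}$. Call $\alpha$ *heavy at scale $t$* if $y_\alpha^t>26/t^2$, and let $n_t$ be the number of such vertices. For a heavy vertex, $\psi=\psi_{t,\alpha}$ satisfies

$$\psi^TY\psi>\frac{26}{t^2}+2\kappa\sum_{\alpha'}(\mu_{\alpha'}-1)\psi(\alpha')^2\ge2\psi^T(\Delta+K_j'')\psi .$$

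We can greedily select $m\ge n_t/(6t)$ of these vectors with disjoint supports. Rescale them so that $\psi^TY\psi=1$, and take them as the columns of $\Psi$. Since $Y$ is diagonal,

$$I=\Psi^TY\Psi\preceq\Psi^TK_j'\Psi+\Psi^T(\Delta+K_j'')\Psi .$$

The last matrix is positive semidefinite and has trace at most $m/2$. It dominates the identity on the kernel of $\Psi^TK_j'\Psi$, whose dimension is at least $m-jR$. Hence $m\le2jR$, and

$$n_t\le12\,t\,j(t)R .$$

Finally, let $H_t=\sum_\alpha(y_\alpha^t-26/t^2)^+$. Since $j(1)=0$, we have $H_1=0$. The distribution $q_{2t}$ is the convolution of $q_t$ with a probability distribution, so $y^{2t}$ is an average of rotations of $y^t$. By convexity, $\sum_\alpha(y_\alpha^{2t}-26/t^2)^+\le H_t$, and therefore

$$H_{2t}\le H_t+26\,n_{2t}/t^2 .$$

We have $j(t)=0$ for $t\le\kappa^{-1/2}$, and $j(t)\le1+\log_2(t\sqrt\kappa)$ otherwise. Summing over powers of two,

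$$\sup_tH_t\lesssim R\sum_tj(t)/t\lesssim R\sqrt\kappa .$$

Since $\sum_\alpha y_\alpha=\sum_\alpha y_\alpha^t\le H_t+\sum_\alpha26/t^2$, the result follows on letting $t\to\infty$. ∎

## Appendix 2

**If the list is not exact, every sequence for the instance of Proposition 2(b) has large gap errors**

The argument is a robust version of the classical study of exact coverings by roots of unity, due to Mirsky, Newman, Davenport and Rado. Each group produces an oscillation which the remaining variants cannot cancel cheaply.

Put $W=2M^3$, $\eta=1/(4W)$ and $\delta=1/(c_0M^8)$, where $c_0$ is a large absolute integer. We take $C_1\ge2c_0^2$, so that $\Lambda\ge2\delta^{-2}$. In this appendix, $A\ll B$ means $A\le\Lambda^CB$ for an absolute constant $C$. The distance from $x$ to $\mathbb Z$ is written $\|x\|_{\mathbb Z}$. Since $L=\Lambda J^2$, we have $L\le L_j\le2L$ and

$$|\xi L_j-\xi L|\le\delta/2\quad\text{whenever }|\xi|L\le1/\delta.\tag{9}$$

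Errors are measured from the nominal periods, and $E_i^0$ is the contribution of variant $i$ to $E^0$. Call a unit at position $t$ *good* if the gap ending there has error $|e_t|\le L/2$, and *bad* otherwise. Variant $i$ has at most $4E_i^0/L^2$ bad units, and its good units are at least $L/2$ apart. Define

$$S_i(\xi)=\sum_{t\text{ good, of variant }i}\chi(-\xi t),\qquad G_j=\sum_{i\text{ test, of group }j}S_i,$$

$$B=\{\xi:0<\xi L\le1/\delta,\ \|\xi L\|_{\mathbb Z}\ge\delta\}.$$

The set $B$ consists of $1/\delta$ intervals of length less than $1/L$. We shall estimate $\sum_j\sum_{\xi\in B}|G_j|^2$ from both sides.

*Lower estimate.* Fix $j$ and take $\lfloor U/(3WL_j)\rfloor\gtrsim U/(WL)$ disjoint windows of length $3WL_j$. Call a window *calm* if every gap which meets it and belongs to a test variant of group $j$ has absolute error at most $\eta L_j$.

A gap with a larger error $e$ meets $O(1+|e|/L)\ll e^2/L^2$ windows. If more than half the windows are not calm, then $E^0\gg UL\ge UJ$, as required. We may therefore assume, for every $j$, that at least half are calm.

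In a calm window, take a test unit $x_0$ of the group within the first $(M+1)L_j$ instants. Try to choose test units $x_1,\dots,x_W$ of the group successively, with

$$|x_{h+1}-x_h-L_j|\le\eta L_j .$$

All the units chosen lie in the window, more than $L_j$ before its end.

Suppose the attempt succeeds. If $x_h$ and $x_{h'}$, with $h<h'$, belong to test variant $l$, they are separated by $s\le2W$ of its gaps. Then $|h'-h-sa_l|\le3W\eta<1$, so $h\equiv h'\pmod{a_l}$. Hence some classes $b_l\pmod{a_l}$ cover $\{0,\dots,W\}$.

Counted with multiplicity, these classes have at most $W+1+n$ elements in that set. Thus at most $n$ of its elements are covered more than once. Two intersecting classes would share at least $W/M^2=2M>n$ of them. The classes are therefore disjoint and, as their densities sum to 1, the list is exact. This is a contradiction.

Each calm window thus contains a good test unit $x$ with no test unit of the group within $\eta L_j$ of $x+L_j$. Let $A(y)$ count the good test units of the group in $[y-\eta L_j,y]$. For $x\le y\le x+\eta L_j$, we have $A(y)\ge1$ and $A(y+L_j)=0$. It follows that $\|A(\cdot+L_j)-A\|^2\gtrsim\eta^2U$, and Parseval's identity gives

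$$\sum_\xi\frac{\|\xi L_j\|_{\mathbb Z}^2}{(1+|\xi|L)^2}\,|G_j(\xi)|^2\gtrsim\eta^2\frac{U^2}{L^2}.$$

By (2), the sum of $|G_j|^2$ over any interval of length $1/L$ is $O(M^2U^2/L^2)$. Outside $B\cup(-B)$, either $|\xi|L>1/\delta$ or, by (9), $\|\xi L_j\|_{\mathbb Z}\le2\delta$. These frequencies contribute $O(\delta M^2U^2/L^2)$, which is less than half the lower bound when $c_0$ is large. Since $|G_j|$ is even,

$$\sum_j\sum_{\xi\in B}|G_j(\xi)|^2\gg J\,U^2/L^2.\tag{10}$$

*Upper estimate.* Inequality (2) also holds for differentiable coefficients $c_t(\xi)$, with $\sum|c_t|^2$ replaced by

$$\sup_I\sum_t\big(|c_t|^2+|I|^2|c_t'|^2\big).$$

To see this, write $c_t(\xi)=c_t(\xi_0)+\int_{\xi_0}^\xi c_t'$, where $\xi_0$ is an endpoint of $I$, and apply Minkowski's inequality.

For any variant, pairing consecutive good units gives

$$(1-\chi(-\xi T_i^0))S_i(\xi)=\sum_{t\text{ good}}c_t(\xi)\chi(-\xi t).\tag{11}$$

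Here $c_t=1-\chi(\xi e_t)$ if the preceding unit of the variant is good, and $c_t=1$ if it is bad. In either case $\chi(-\xi T_i^0)$ is subtracted if the following unit is bad. Therefore, on $B$,

$$\sum_t\big(|c_t|^2+L^{-2}|c_t'|^2\big)\ll E_i^0/L^2.\tag{12}$$

For a test variant, apply the extended inequality (2) with $\sigma=L/2$. It gives

$$\sum_{\xi\in B}\|\xi T_i^0\|_{\mathbb Z}^2|S_i|^2\ll UE_i^0/L^3.$$

Let $\nu_j(\xi)$ be the distance from $\xi L_j$ to the fractions with denominator at most $M$. Since $\|a_l\xi L_j\|_{\mathbb Z}\ge\nu_j$,

$$\sum_j\sum_{\xi\in B}\nu_j^2|G_j|^2\ll UE^0/L^3.\tag{13}$$

For a background variant, (9) gives $|1-\chi(-\xi L_j)|\gtrsim\delta$ on $B$. We can divide (11) by this factor, and the new coefficients still satisfy (12). Add these expressions over all background variants, and include every bad unit of every variant with coefficient 1. The positions involved are distinct integers, so the extended inequality (2) applies with $\sigma=1$.

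Moreover, $\sum_{t=1}^U\chi(-\xi t)=0$ for $\xi\in B\cap U^{-1}\mathbb Z$, since $0<\xi<1$. The sum just formed is therefore $-\sum_jG_j$, and

$$\sum_{\xi\in B}\Big|\sum_jG_j\Big|^2\ll UE^0/L^2.\tag{14}$$

It remains to separate the groups. Fix $\xi\in B$. The numbers $\xi L_j$ are at least $\delta/Q$ apart and lie in an interval of length $\delta/2$. Distinct fractions with denominator at most $M$ are at least $M^{-2}$ apart, so at most one is within $1/(4M^2)$ of this interval. Let $\xi L_{j_0}$ be nearest to that fraction, choosing $j_0$ arbitrarily if there is none. Then

$$\sum_{j\ne j_0}\nu_j^{-2}\lesssim JM^4+Q^2/\delta^2\ll J^2 .$$

By the Cauchy–Schwarz inequality,

$$\sum_j|G_j|^2\le\Big(\Big|\sum_jG_j\Big|+2\sum_{j\ne j_0}|G_j|\Big)^2\ll\Big|\sum_jG_j\Big|^2+J^2\sum_j\nu_j^2|G_j|^2 .$$

Summing over $B$ and using (13), (14) and $J^2\le L$, we find

$$\sum_j\sum_{\xi\in B}|G_j|^2\ll UE^0/L^2.$$

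Comparison with (10) gives $E^0\gg UJ$. This is Proposition 2(b), once $C_1$ is large enough. ∎

## Appendix 3

**Deciding whether a list written in unary is exact is NP-hard**

Coding by primes is a known technique in periodic scheduling; see Bar-Noy et al. (2002) and Kleinberg and Mishra (2026). We need density exactly one together with unary moduli. We believe that this version has also been announced by Kobayashi, Lin and Swernofsky, and we claim no priority for it. A proof is included to keep the paper self-contained.

Satisfiability is NP-complete when each clause has two or three distinct variables and each variable occurs at most three times (Tovey (1984)). After eliminating pure literals, we may assume that the formula is nonempty and that each variable occurs with both signs.

Replace each occurrence of a literal $\ell$ by a new variable $y$, and add the clause $\bar y\vee\ell$. This preserves satisfiability and the stated restrictions. It also triples the length of each cycle in the variable–clause incidence graph, so no cycle has length less than 12.

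Assign the first odd primes $p_\ell$ to the literals, one each, and let $o_\ell$ be the number of occurrences of $\ell$. Put

$$m_C=\prod_{\ell\in C}p_\ell,\qquad A_\ell=\operatorname{lcm}\{m_C:\ell\in C\}.$$

Define the following types $\tau$.

| Type | $m_\tau$ | Weight $w_\tau$ |
|---|---|---|
| variable $x$ | $A_xA_{\bar x}$ | $1$ |
| clause $C$ | $m_C$ | $\sum_{\ell\in C}(1-1/p_\ell)-1$ |
| literal $\ell$ | $p_\ell$ | $o_\ell/p_\ell$ |

The weights are positive, and their sum $\omega$ is an integer. The list contains $w_\tau m_\tau$ copies of the modulus $\omega m_\tau$ for each $\tau$, so its reciprocals sum to 1. Each $m_\tau$ has at most nine prime factors, so the list has polynomial unary size.

The numbers $A_x$ and $A_{\bar x}$ are coprime, and no $m_\tau$ other than that of variable $x$ shares a prime with both. Otherwise, there would be clauses $D,D'$, equal or sharing a variable other than $x$, with $\gcd(m_D,A_x)>1$ and $\gcd(m_{D'},A_{\bar x})>1$. These would give a cycle through $x$ of length at most 8.

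*Suppose that the formula is satisfiable.* If $m'\mid m$, a class modulo $\omega m'$ splits into $m/m'$ classes modulo $\omega m$. To prove exactness, we may therefore move weight from $m$ to $m'$ in multiples of $1/m'$.

Choose a true literal $\ell(C)$ in each clause. A variable with true literal $\ell$ sends weight $1/p_\ell$ to each clause with $\ell(C)=\ell$, and sends its remaining weight to $p_\ell$. Clause $C$ now has weight

$$\sum_{\ell\in C,\ \ell\ne\ell(C)}(1-1/p_\ell).$$

It sends each summand to the corresponding $p_\ell$. Modulo 1, each occurrence of $\ell$ has contributed $-1/p_\ell$ to the weight at $p_\ell$. That weight is consequently an integer and can be moved to $m=1$. We are left with $\omega$ copies of the modulus $\omega$, which is an exact list.

*Conversely, suppose that the list is exact.* For $0\le c<\omega$, let $g_\tau^c(z)\in\{0,1\}$ indicate whether $c+\omega z$ is covered by a class of type $\tau$. By the Chinese remainder theorem, this is a function of the independent coordinates $z\bmod p$, for $p\mid m_\tau$. We have

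$$\sum_\tau g_\tau^c=1,\qquad\sum_c\operatorname{mean}(g_\tau^c)=w_\tau .$$

We use the following observation. Suppose that the coordinates of $\tau$ are divided into blocks, and that every other function $g_{\tau'}^c$ involves at most one block. Fixing the outside coordinates expresses $g_\tau^c$ as a sum of functions of individual blocks. Two nonconstant summands would produce at least three values. Hence $g_\tau^c$ depends on only one block.

Apply this to variable $x$, with the primes of $A_x$ and of $A_{\bar x}$ as blocks. Grouping the residues $c$ according to the block gives

$$1=\frac b{A_x}+\frac{b'}{A_{\bar x}}$$

for nonnegative integers $b,b'$. By coprimality, one of them is zero. There is therefore a literal $\ell\in\{x,\bar x\}$ such that all the $g_x^c$ depend only on the primes of $A_\ell$. Choose such a literal and declare it true.

Suppose that a clause $C$ contains no true literal. As there are no cycles of length at most 6, $m_C$ shares at most one prime with any other $m_{C'}$, and at most one with any $A_\ell$ for true $\ell$. The observation then applies to $C$, with its individual primes as blocks. It gives

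$$w_C=\sum_{\ell\in C}\frac{n_\ell}{p_\ell}$$

for nonnegative integers $n_\ell$. Multiplying by $m_C$ and reducing modulo $p_\ell$ shows that $n_\ell\equiv-1\pmod{p_\ell}$. Thus $w_C\ge\sum_{\ell\in C}(1-1/p_\ell)=w_C+1$, which is impossible. Every clause is satisfied. ∎
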